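# How many random starts does K-means need for sparsely observed longitudinal data? Sharp bounds for two curves and a step-function basis

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional $k$-means method of Yamamoto and Terada clusters curves observed at a few random times. Its theory concerns a global minimizer, whereas its algorithm is a Lloyd iteration restarted from random assignments. We determine how many starts are needed for two equally likely noise-free curves, $N\ge2$ measurements per subject, and a basis of $m$ step functions (equivalently, any interpolating basis on $m$ visit times). For large samples and large $m/N$, the worst-case number is $\exp\{\Theta(m/N)\}$, although one start suffices for completely observed curves. The lower bound already holds when the total number of measurements is a constant multiple of $m$.

For $N=2$ and odd $m$, we compute the worst-case success probability exactly in the large-sample limit. In the same setting, with generic visit times, we classify the pairs $\pm h$ for which $h$ is continuous and $|h|$ has null level sets. The number of starts is subexponential in $m$ exactly when $h^*(t)/t$ is nonincreasing, where $h^*$ is the increasing rearrangement of $|h|$. The parabolas $\pm t^2$ need exponentially many starts, and the lines $\pm t$ need $\sqrt m$, up to a logarithmic factor.

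## 1 Introduction

In many longitudinal studies, each subject is measured only two or three times. Individual curves cannot then be reconstructed, and a clustering method has to assemble its centers from fragments of different subjects. Yamamoto and Terada (2024) do this with functional $k$-means clustering (FKM), which alternates between a least squares fit of each center and a reassignment of the subjects.

Their consistency theorems apply to a global minimizer of the empirical loss. To look for it, they run the algorithm from a hundred random assignments. They name the dependence on initial values as a limitation, and suggest that more starts may be needed as subjects and measurements are added. The number of starts thus decides both the cost of the method and whether its theory describes its output.

For complete data, two balanced clusters are usually the easy case. The population EM algorithm converges from almost every start for a symmetric mixture of two Gaussians (Xu et al., 2016; Daskalakis et al., 2017). Known failures have other causes. Jin et al. (2016) show that the success probability of randomly started EM can be exponentially small in the number of components. Lederman et al. (2026) show that, in high dimension with strong noise, almost every partition is a fixed point of Lloyd's algorithm.

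On a finite set of visit times, the FKM loss is the missing-data $k$-means loss of Chi et al. (2016). Its global minimizers are studied by Terada and Guan (2025) and Guan (2026). Even (2026) obtains statistical and low-degree computational thresholds for Gaussian mixtures with missing entries. We know of no earlier sharp bound on the number of random starts for this loss.

This paper makes three contributions, for two equally likely noise-free curves and a basis of $m$ step functions. First, we show that with $N$ measurements per subject, the worst-case number of starts is $\exp\{\Theta(m/N)\}$ for large samples and large $m/N$. Sparse observation alone causes this failure, and no number of subjects removes it. Second, for $N=2$ and odd $m$, we find the exact limiting worst-case success probability. Third, in that setting and for generic visit times, we give a necessary and sufficient condition for a fixed pair of continuous curves, whose absolute gap has null level sets, to need exponentially many starts.

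Section 2 describes the model and the algorithm. Section 3 states the general results, Section 4 treats specific curves, and Section 5 discusses their scope.

## 2 Setting and algorithm

Let $\mathcal G$ be an $m$-dimensional space of bounded functions on $[0,1]$, with the $L_2$ norm $\|\cdot\|$, and let $0\ne\mu\in\mathcal G$. Subject $i=1,\dots,n$ has the curve $X_i=Z_i\mu$, where the $Z_i$ are independent fair signs. It is observed at $N\ge2$ independent uniform times $T_{il}$, which are independent of the curves. For centers $\boldsymbol f=(f_+,f_-)$, the expected and empirical losses are
$$
\Psi(\boldsymbol f)=\mathbb E\min_{\pm}\|X-f_\pm\|^2,\qquad
\tilde\Psi_n(\boldsymbol f)=\frac1{nN}\sum_{i=1}^n\min_\pm\sum_{l=1}^N\{X_i(T_{il})-f_\pm(T_{il})\}^2 .
$$
Both vanish at $(\mu,-\mu)$. The best expected loss with a single center is $\|\mu\|^2$.

We study FKM without the roughness penalty, as in the theory and simulations of Yamamoto and Terada (2024).

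> **Algorithm 1.**
> 1. Draw the labels $A_i^{(0)}$ as independent fair signs.
> 2. Let $f_\pm^{(s)}\in\mathcal G$ be the least squares fit to the measurements of the subjects with $A_i^{(s)}=\pm1$.
> 3. Let $A_i^{(s+1)}$ be the label of the center closer to subject $i$ at its observed times.
> 4. Repeat Steps 2 and 3 for $s=0,1,\dots$

Ties in Step 3 are broken by any rule, and a fit that is not unique is taken with minimum norm. With $g=(f_+-f_-)/2$ and $\bar f=(f_++f_-)/2$, Step 3 returns the sign of
$$
\sum_{l=1}^N g(T_{il})\{X_i(T_{il})-\bar f(T_{il})\}. \tag{1}
$$

Except in Theorem 2(b), $\mathcal G$ consists of the functions that are constant on each of $m$ equal intervals, called *cells*. We write $\mu_j$ for the value of $\mu$ on cell $j$. This space is spanned by B-splines of order one. When $m$ is a power of two, it is also spanned by the first $m$ Walsh functions, a bounded orthonormal system of the kind assumed by Yamamoto and Terada.

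The model has a second reading. Suppose that the times are drawn uniformly from $m$ scheduled visits. Any basis of size $m$ that interpolates at the visits, such as a suitable Fourier or cubic B-spline basis, then gives exactly the same algorithm.

A run *succeeds* if $\{f_+^{(s)},f_-^{(s)}\}=\{\mu,-\mu\}$ for some $s$. Let $p_n(\mu)$ be the probability of success. With $R$ starts on the same data, the probability of at least one success is at most $Rp_n(\mu)$. Conversely, each limiting lower bound $q$ that we prove for one start gives $1-(1-q)^R$ for $R$ starts; see the proof of Lemma 7. For completely observed curves, one start succeeds with probability tending to one, because the initial centers are then distinct multiples of $\mu$ lying between $-\mu$ and $\mu$.

## 3 Theoretical results

All proofs are in the Appendix. We begin with a finite-sample lower bound.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Suppose that $N\ge2$, $m\ge CN$ and $nN\ge Cm$. Let $\mu$ equal $1$ on $\lfloor m/(10N)\rfloor$ cells and $0$ elsewhere. With probability at least $1-e^{-cm/N}$,*
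$$
\Psi(\boldsymbol f^{(s)})\ge c\|\mu\|^2\quad\text{and}\quad\tilde\Psi_n(\boldsymbol f^{(s)})\ge c\|\mu\|^2\qquad\text{for all }s\ge1 .
$$
*In particular, $p_n(\mu)\le e^{-cm/N}$.*

Thus exponentially many starts are needed even to approach the optimal loss. The reason is that each measurement both assigns its subject and updates the center at the same time point. The random start decides, cell by cell, which center lies on top, and the iteration keeps confirming these decisions.

The exponent $m/N$ cannot be improved.

**Theorem 2.** *Let $m\ge1$ and $N\ge2$.*

*(a) For the step-function basis and every $\mu$,*
$$
\liminf_{n\to\infty}p_n(\mu)\ge 22^{-\lceil16m/(N-1)\rceil}.
$$

*(b) Let $\mathcal G$ be any space whose orthonormal basis satisfies $\sum_{j=1}^m\phi_j^2\le\kappa m$. Let $X=Z\mu+U$, where $U$ is a bounded centered random function independent of $Z$. For every $\varepsilon>0$,*
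$$
\liminf_{n\to\infty}\mathrm P\left\{\tilde\Psi_n(\boldsymbol f^{(1)})\le\mathbb E\|U\|^2+\varepsilon\,\mathbb E\|X\|^2\right\}
\ge\frac14\exp\left\{-\frac2\varepsilon\Big(1+\frac{\kappa m}{N-1}\Big)\right\}.
$$

The consistency condition of Yamamoto and Terada is $m^2\log n/N\to0$ when all subjects have $N$ measurements. It lies within the range $m=O(N)$, where the bounds of Theorem 2 stay away from zero. Theorem 1 shows that, for step functions, no guarantee for a bounded number of starts extends beyond that range.

The case $N=2$ is close to their bone density data, and it can be solved exactly. Let $\zeta$ be a standard normal variable, with distribution function $\Phi$.

**Theorem 3.** *For $N=2$ and odd $m$,*
$$
\min_{\mu}\,\liminf_{n\to\infty}p_n(\mu)=2\,\mathbb E\left[\Phi(\zeta/\sqrt m)^{(m+1)/2}\right].
$$
*The minimum is attained by the indicator of $(m+1)/2$ cells.*

By Laplace's method, the exponential rate is $\min_\theta\{\theta^2-\log\Phi(\theta)\}/2\approx0.286$. The worst-case number of starts therefore grows by a factor of about $1.33$ per basis function.

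In these examples the two curves coincide on many cells, so some subjects carry no information. We next consider fixed curves for which every single measurement reveals the cluster.

Let $h$ be continuous on $[0,1]$, and suppose that every level set of $|h|$ has measure zero. The increasing rearrangement $h^*$, which is the quantile function of $|h(T)|$, is then continuous and strictly increasing. For each odd $m$, choose a point $\tau_j$ in each cell and put $\mu_j=h(\tau_j)$. In the second reading of the model, we observe the curves $\pm h$ at the visit times $\tau_j$.

We call the times *generic* if all $\mu_j$ are nonzero and all ratios $\mu_i^2/\mu_j^2$, $i\ne j$, are irrational. Almost every choice is generic, and the condition only serves to exclude ties. For $N=2$ and generic times, the limit $P_m(h)=\lim_np_n(\mu)$ exists by Lemma 7.

**Theorem 4.** *Let $N=2$ and let $h$ be as above. Let $m\to\infty$ through odd integers, with generic visit times.*

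*(a) If $h^*(t)/t$ is nonincreasing on $(0,1]$, then $P_m(h)=e^{-o(m)}$.*

*(b) Otherwise, there is $c_h>0$ such that $P_m(h)\le e^{-c_hm}$ for all large $m$.*

## 4 Examples

For $h(t)=t^\alpha$ with $\alpha>0$, Theorem 4 shows that the number of starts is exponential exactly when $\alpha>1$. For $h(t)=e^{\beta t}$ with $\beta>0$, it is exponential exactly when $\beta>1$. The second family shows that the failure occurs for analytic curves that are well separated at all times.

Straight lines lie on the boundary of the criterion. They still need an unbounded number of starts.

**Theorem 5.** *Let $N=2$ and $h(t)=t$. There are absolute constants $c,C>0$ such that, for all large odd $m$ and generic visit times,*
$$
\frac c{\sqrt m}\le P_m(h)\le\frac{C\log m}{\sqrt m}.
$$

The proof reads the initial order of the two centers, cell by cell from $t=1$ downward, as a random walk. The run succeeds if this walk keeps a fixed margin on one side of zero. With high probability, it fails if the first half of the walk moves more than a multiple of $\log m$ to each side.

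## 5 Conclusion

We have shown that the cost of random initialization in FKM is governed, in the worst case of our model, by the number of basis functions per measurement on a subject. With two measurements, the shape of the gap between the curves decides whether that cost is exponential.

In this model the difficulty can be removed by changing Step 1. Take the cell with the largest sample variance. Label the subjects measured there according to whether they lie above the cell mean, and label the others at random. Up to a common sign, the first centers converge to $\pm\pi_j\mu_j$ on cell $j$, where $\pi_j>0$ is the probability that a measurement in cell $j$ belongs to a subject measured in the chosen cell. By (1), a single run then succeeds with probability tending to one.

Our lower bounds do not cover smooth bases with continuous uniform times, a roughness penalty, or measurement error. These extensions remain open, as does the analogue of Theorem 4 for $N\ge3$.

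## A Appendix

The lemmas are proved in the Supplementary Information.

### A.1 Proof of Theorem 1

Let $\mu$ be the indicator of a set $\mathcal W$ of cells. A subject is *pure* if all its measurements in $\mathcal W$ lie in one cell. A cell of $\mathcal W$ is *sticky* if, for each $z=\pm1$, more than half of its measurements with value $z$ come from pure subjects. The *orientation* of a cell is the sign of $f_+-f_-$ on it.

**Lemma 6.** *Let $\sigma=\pm1$.*

*(i) If, for both $z$, more than half of the measurements with value $z$ in a cell of $\mathcal W$ carry the label $\sigma z$, then its fitted orientation is $\sigma$.*

*(ii) A sticky cell with initial orientation $\sigma$ keeps it forever. The pure subjects measured in it have labels $\sigma Z_i$ at all steps $s\ge1$.*

Let $k=|\mathcal W|=\lfloor m/(10N)\rfloor$ and $\nu=nN/(2m)$. Then $1/20\le Nk/m\le1/10$. By the choice of $C$, we may assume that $k$, $\nu$ and $n/k$ exceed any given absolute constants.

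Call a subject *single* if exactly one of its measurements lies in $\mathcal W$. Single subjects are pure. For $j\in\mathcal W$ and $z=\pm1$, consider three statistics of the measurements with value $z$ in cell $j$:

- the number that come from single subjects, which has mean $\nu(1-k/m)^{N-1}\ge0.9\nu$;
- the number of the remaining ones, which has mean at most $0.1\nu$;
- the sum of the initial labels of the remaining ones, which has mean zero.

Each of these six statistics has the form $\sum_iY_{ij}$, with independent rows. Moreover, $\sum_j|Y_{ij}|$ is at most a binomial variable $H_i$ with $\mathbb Ee^{H_i}\le2$. Apply Bernstein's inequality to $\sum_i\sum_jv_j(Y_{ij}-\mathbb EY_{ij})$ for each $v\in\{-1,1\}^k$. A union bound shows that, with probability at least $1-6e^{-k}$, all six statistics satisfy
$$
\sum_{j\in\mathcal W}\Big|\sum_i(Y_{ij}-\mathbb EY_{ij})\Big|\le C_0\sqrt{nk}\le C_0k\sqrt{40\nu}.
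$$
On this event, at least $k/2$ cells have all six deviations at most $C_1\sqrt\nu$. Call them *good*. For each $z$, a good cell has at least $0.8\nu$ measurements from single subjects and at most $0.2\nu$ others. It is therefore sticky.

Condition on everything except the initial labels of the single subjects. This determines the good cells. In a good cell, the sum of the labels over the measurements with value $z$ is a sum of at least $0.8\nu$ fair signs, plus a constant of size at most $C_1\sqrt\nu$. By the central limit theorem, it takes each strict sign with probability at least an absolute $c_1>0$. These sums are independent over $j$ and $z$.

Lemma 6(i) and Chernoff's bound now give sets $\mathcal W_+$ and $\mathcal W_-$ of good cells, with initial orientations $+1$ and $-1$, each of size at least $c_2k$. The exceptional probability is at most $2e^{-c_3k}$.

Let $s\ge1$ and $j\in\mathcal W_\sigma$. By Lemma 6(ii), the cluster with label $a$ has at least $0.8\nu$ measurements with value $\sigma a$ in cell $j$, and at most $0.2\nu$ with the opposite value. Hence each center is positive on one of $\mathcal W_\pm$ and negative on the other. It follows that $\Psi(\boldsymbol f^{(s)})\ge c_2k/m=c_2\|\mu\|^2$.

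Also, every subject measured in both $\mathcal W_+$ and $\mathcal W_-$ contributes at least $1/(nN)$ to $\tilde\Psi_n$. For two fixed disjoint sets of at least $c_2k$ cells, a subject is measured in both with probability at least $c_4=(1-e^{-c_2/60})^2$. To see this, split its times into two groups of size at least $N/3$. Except with probability $3^ke^{-c_4n/8}\le e^{-k}$, every such pair of subsets of $\mathcal W$ has at least $c_4n/2$ such subjects. Then $\tilde\Psi_n(\boldsymbol f^{(s)})\ge c_4/(2N)\ge c_4\|\mu\|^2$. Adding the exceptional probabilities completes the proof. ∎

### A.2 Proof of Theorem 2

We first describe the algorithm in the large-sample limit. Put $w_j=\mu_j^2$. For $a\in\mathbb R^m$ and independent uniform cells $J_2,\dots,J_N$, define
$$
\Gamma_j(a)=\mathbb E\,\mathrm{sign}(a_j+a_{J_2}+\dots+a_{J_N}).
$$
Let $\eta_1,\dots,\eta_m,\zeta$ be independent standard normal variables, and set
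$$
\xi_j=\eta_j+\sqrt{\frac{N-1}m}\,\zeta,\qquad a_j^{(0)}=w_j\xi_j,\qquad a_j^{(s+1)}=w_j\Gamma_j(a^{(s)}). \tag{A.1}
$$
The recursion is odd and coordinatewise nondecreasing.

**Lemma 7.** *(i) The initial orientations of the cells with $w_j>0$ converge jointly in law to the signs of $\mu_j\xi_j$. Also, $\liminf_np_n(\mu)$ is at least the probability that the numbers $\Gamma_j(a^{(0)})$ with $w_j>0$ are all positive or all negative.*

*(ii) For $N=2$, odd $m$ and generic times, almost surely no sum $a_i^{(s)}+a_j^{(s)}$ vanishes. Moreover, $p_n(\mu)$ converges to the probability that the entries of some $a^{(s)}$ all have the same sign.*

By monotonicity on $\{\zeta\ge0\}$ and symmetry, each of these two probabilities is at least the probability of its "all positive" alternative when $\xi$ is replaced by $\eta$. We use this fact for the lower bounds in Theorems 2, 4 and 5.

*Part (a).* Let $a_j=w_j\eta_j$ and $k=\lceil16m/(N-1)\rceil$. If at most $k$ of the $w_j$ are positive, the corresponding $a_j$ are all positive with probability at least $2^{-k}$, and we are done.

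Otherwise, condition on the magnitudes and renumber the cells so that $|a_1|\ge\dots\ge|a_m|$. Put $b=|a_k|>0$, $y_j=\mathrm{sign}(a_j)\min(|a_j|,b)$ and $Q=\sum_jy_j^2$. We use the blocking device of Montgomery-Smith (1990). Split the indices into their $k$ residue classes modulo $k$, and let $Q_r$ be the sum of squares in class $r$. The $Q_r$ are at least $b^2$ and differ by at most $b^2$, so $Q_r\ge Q/(2k)$.

In each class, the first entry is positive with probability $1/2$. Independently, by the Paley–Zygmund inequality, the other entries sum to at least $\frac12\sqrt{Q_r-b^2}$ with probability at least $3/32$. Both events occur in every class with probability at least $(3/64)^k\ge22^{-k}$. In that case,
$$
a_j\ge y_j\ge-b\quad\text{for all }j,\qquad \sum_jy_j\ge\frac12\sum_r\sqrt{Q_r}\ge\sqrt{kQ/8}.
$$
Put $v^2=(N-1)Q/m$. The sum $y_{J_2}+\dots+y_{J_N}$ has variance at most $v^2$ and mean at least $\sqrt2\,v$, while $b\le\sqrt{Q/k}\le v/4$. By Cantelli's inequality, it exceeds $b$ with probability greater than $1/2$. Thus every $\Gamma_j(a)$ is positive, and Lemma 7(i) applies.

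*Part (b).* Let $V_i=N^{-1}\sum_lX_i(T_{il})\boldsymbol\phi(T_{il})$. The normalized Gram matrices of the two initial clusters converge to the identity. Therefore $\bar f^{(0)}=O_P(n^{-1/2})$, and $g^{(0)}$ has coefficient vector $n^{-1}\sum_iA_i^{(0)}V_i+o_P(n^{-1/2})$.

Consequently, $\sqrt{nN}\,g^{(0)}$ has a centered Gaussian limit. Its inner product with $u\in\mathcal G$ has variance
$$
\int u(t)^2\,\mathbb EX(t)^2\,dt+(N-1)\mathbb E\langle u,U\rangle^2+(N-1)\langle u,\mu\rangle^2 .
$$
We can write this limit as $V+\sqrt{N-1}\,\zeta\mu$, where $V$ is independent of $\zeta$ and $\mathbb E\|V\|^2\le(\kappa m+N-1)\mathbb E\|X\|^2$.

Let $x^2=(2/\varepsilon)\{1+\kappa m/(N-1)\}$ with $x>0$. By Markov's inequality, with probability at least $1-\Phi(x)\ge\frac14e^{-x^2}$, we have $|\zeta|\ge x$ and $\|V\|^2<2(\kappa m+N-1)\mathbb E\|X\|^2$. The squared distance from $\mu$ to the line spanned by the limit is then less than $\varepsilon\mathbb E\|X\|^2$.

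Let $\hat\mu$ be the projection of $\mu$ onto the line spanned by $g^{(0)}$. By (1), the partition $A^{(1)}$ is also a nearest-center partition for the pair $\bar f^{(0)}\pm\hat\mu$. Hence
$$
\tilde\Psi_n(\boldsymbol f^{(1)})\le\frac1{nN}\sum_{i,l}\{Z_i(\mu-\hat\mu)+U_i-\bar f^{(0)}\}(T_{il})^2=\|\mu-\hat\mu\|^2+\mathbb E\|U\|^2+o_P(1).
$$
The portmanteau theorem gives the claim. ∎

### A.3 Proof of Theorem 3

Let $k=(m+1)/2$. The stated value is the probability $q$ that $\xi_1,\dots,\xi_k$ have a common sign.

Let $\mu$ be the indicator of $k$ cells. A measurement in one of them belongs to a pure subject with probability $(m-k+1)/m>1/2$. All $k$ cells are therefore sticky with probability tending to one. Lemmas 6 and 7(i) give $\limsup_np_n(\mu)\le q$.

Now let $\mu$ be arbitrary. If fewer than $k$ of the $w_j$ are positive, their $\xi_j$ agree in sign with probability at least $q$, and Lemma 7(i) applies. Otherwise, let $B$ contain the $k$ cells with the largest $w_j|\xi_j|$, and let $B_0$ contain $k$ cells with the largest $w_j$. If the signs agree on $B$, then all $\Gamma_j(a^{(0)})$ have that sign, because $k>m/2$.

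Given $\zeta$ and all $|\xi_j|$, the signs agree on a set of $k$ cells with probability
$$
2^{-k}\Big\{\prod_j(1+y_j)+\prod_j(1-y_j)\Big\},\qquad y_j=\tanh\left(|\zeta\xi_j|/\sqrt m\right).
$$
This is a symmetric polynomial with nonnegative coefficients. Since $|\xi_i|\ge|\xi_j|$ for all $i\in B\setminus B_0$ and $j\in B_0\setminus B$, agreement on $B$ is at least as likely as agreement on $B_0$. The latter has probability $q$. ∎

### A.4 Proof of Theorem 4

From now on $N=2$, both $i$ and $j$ denote cells, and the cells are numbered so that $w_1<\dots<w_m$. Thus $\Gamma_j(a)=m^{-1}\sum_i\mathrm{sign}(a_i+a_j)$.

**Lemma 8.** *Consider a trajectory of (A.1) on which no sum $a_i+a_j$ vanishes.*

*(i) It reaches a fixed point. If more than half of the entries are positive at some step, those entries stay positive.*

*(ii) Suppose that a fixed point has $\nu$ negative entries, with $0<\nu<m/2$. Let $j$ be the first of them, and put $D=m-2\nu$. If $m|\Gamma_j|<D$, then there is an index $l$ with $D/2<l<j$ and $w_l/w_j\le l^2/D^2$.*

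Put $w(t)=h^*(t)^2$, and define $t_j$ by $w(t_j)=w_j$. Rearrangement preserves uniform convergence, so $\max_j|t_j-j/m|\to0$. The next lemma says that the first iterations sort the magnitudes while keeping almost all the initial signs.

**Lemma 9.** *For every $\delta>0$, there are an integer $s$, a constant $c>0$ and a set $\mathcal R\subset[0,1]\times[0,\infty)$ with the following property. Call cell $j$ regular if $(t_j,|\xi_j|)\in\mathcal R$. For large $m$, with probability at least $1-e^{-cm}$:*

- *all but at most $\delta m$ cells are regular;*
- *$|\Gamma_j(a^{(s)})-t_j\,\mathrm{sign}\,\xi_j|\le\delta$ for every regular cell;*
- *the sum of $\mathrm{sign}\,\xi_j$ over any interval of indices is at most $\delta m$ in absolute value.*

*The same holds with $\eta$ in place of $\xi$.*

Below, the constants in $O(\delta)$ are absolute, and $m$ is large.

*Part (b).* By hypothesis, there are $0<u'<v'<1$ and $\gamma>2$ with $w(u')/w(v')=(u'/v')^\gamma$. Divide $[u',v']$ into many intervals with equal endpoint ratios. One of them, $[u,v]$, satisfies $w(u)/w(v)\le(u/v)^\gamma$. When the division is fine enough, $(u/v)^\gamma<2u/v-1$, so
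$$
w(v)(2u-v)>w(u)\,v. \tag{A.2}
$$

Work on the event of Lemma 9. Let $\mathcal A$ be the set of regular cells with $\xi_j<0$ and $t_j>v$, and let $\mathcal B$ be the set of regular cells with $t_i\le u$. Their proportions are $(1-v)/2+O(\delta)$ and $u+O(\delta)$. Suppose that
$$
a_i+a_j<0\qquad(j\in\mathcal A,\ i\in\mathcal A\cup\mathcal B). \tag{A.3}
$$
Counting these pairs gives
$$
\Gamma_j(a)\le-(2u-v)+O(\delta)\quad(j\in\mathcal A),\qquad\Gamma_i(a)\le v+O(\delta)\quad(i\in\mathcal B). \tag{A.4}
$$
For small $\delta$, (A.2) and (A.4) imply (A.3) for the next iterate. Lemma 9 gives (A.4) at step $s$, so the cells of $\mathcal A$ are negative at all later steps. Symmetrically, the regular cells with $\xi_j>0$ and $t_j>v$ stay positive. A common sign would persist once reached, so it is never reached. Lemma 7(ii) proves (b).

*Part (a).* Fix a small $\varepsilon>0$, and take $\delta$ much smaller than $\varepsilon$. Let $\eta$ belong to the event of Lemma 9. Form $\tilde\eta$ by replacing $\eta_j$ with $|\eta_j|$ whenever $j$ is irregular or $t_j>1-\varepsilon$. We claim that the trajectory started from $\tilde\eta$ becomes positive.

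Let $\mathcal N=\{j:\tilde\eta_j<0\}$, and let $\mathcal P$ be the set of regular cells with $\eta_i>0$. Since $|\mathcal N|<m/2$, only cells of $\mathcal N$ can ever be negative. Consider the property
$$
a_i+a_j>0\qquad(i\in\mathcal P,\ j\in\mathcal N,\ t_i\ge t_j+3\delta). \tag{A.5}
$$
It holds at step $s+1$ for the trajectory from $\eta$, by Lemma 9. By monotonicity, it then holds for the trajectory from $\tilde\eta$. On the latter, (A.5) implies
$$
\Gamma_i\ge\min(1,t_i+\varepsilon)-O(\delta)\quad(i\in\mathcal P),\qquad\Gamma_j\ge-t_j-O(\delta)\quad(j\in\mathcal N).
$$
Since $t_j\le1-\varepsilon$ on $\mathcal N$, these bounds imply (A.5) at the next step. They therefore hold at the final fixed point.

Suppose that this fixed point has a first negative cell $j$. All its negative cells lie in $\mathcal N$ and have $t$-values in $[t_j,1-\varepsilon]$. Hence $D/m\ge t_j+\varepsilon/2>|\Gamma_j|$. Lemma 8(ii) and the monotonicity of $w(t)/t^2$ give an index $l>\varepsilon m/4$ with
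$$
t_l^2/t_j^2\le w_l/w_j\le l^2/D^2 .
$$
Thus $mt_l/l\le mt_j/D\le1-\varepsilon/2$. This contradicts $\max_l|t_l-l/m|\to0$ and proves the claim.

The set of modified coordinates is determined by the magnitudes $|\eta_j|$ and has at most $2\varepsilon m$ elements. Given the magnitudes, the map $\eta\mapsto\tilde\eta$ is thus at most $2^{2\varepsilon m}$-to-one on the uniformly distributed sign vectors. Hence $P_m(h)\ge2^{-2\varepsilon m}(1-e^{-cm})$. Since $\varepsilon$ is arbitrary, (a) follows. ∎

### A.5 Proof of Theorem 5

The recursion for the signs is invariant under positive rescaling. We may therefore write $w_j=\ell_j^2$ with $j-1\le\ell_j\le j$, put $G_j=m\Gamma_j$, and take the update to be $a_j\leftarrow\ell_j^2G_j$.

*Lower bound.* Start from $\eta$, and let $\nu(u)$ be the number of indices $j>u$ with $\eta_j<0$. A simple random walk stays nonnegative for $m$ steps with probability of order $m^{-1/2}$ (Feller, 1968, Chapter III). Hence, with probability at least $c/\sqrt m$,
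$$
2\nu(u)\le(m-u-4)_+\qquad\text{for all integers }u\ge0. \tag{A.6}
$$
On this event, positive cells stay positive. Suppose that the final fixed point has negative cells. Let $\beta$ be the maximum of $|G_j|/\ell_j$ over them, and let $\beta'$ be the minimum of $G_i/\ell_i$ over the positive cells. Put $\rho=\max\{1,(\beta/\beta')^{1/3}\}$. For positive $i$ and negative $j$, we have $a_i+a_j>0$ whenever $\ell_i\ge\rho\ell_j$.

For a positive cell, it follows that $G_i\ge m-2\nu(\lfloor\ell_i/\rho\rfloor)\ge\ell_i/\rho$. For a negative cell, with $u=\lceil\rho\ell_j\rceil$,
$$
|G_j|\le m-2(m-u)_++2\nu(u)\le\frac m{m-1}(u-1)\le\frac m{m-1}\rho\ell_j .
$$
Therefore $\beta/\beta'\le\rho^2m/(m-1)$, which gives $\rho\le m/(m-1)$. As negative cells have $j\le m-4$, we obtain $u\le j+1$ and $|G_j|\le j+1$.

For the first negative cell $j$, (A.6) gives $D\ge j+3$. Lemma 8(ii) provides $l>D/2$ with $(l-1)/j\le l/D$. But then $1-1/l\le j/D\le1-3/D$, so $l\le D/3$. This contradiction shows that the fixed point is positive.

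*Upper bound.* By symmetry, it suffices to bound the probability that the trajectory becomes positive. Put $L=\log m$, and call cell $j$ *marked* if $\xi_j\le-\sqrt m/j$. Let $b(u)$ be the number of unmarked cells minus the number of marked cells among the indices $j>u$. In particular, $b(u)=0$ for $u\ge m$.

**Step 1: a barrier.** For integers $1\le u\le v$, say that $a$ has property $S(u,v)$ if

- $a_j<0$ for all marked $j>u$, and
- $a_i+a_j<0$ for all $i\le u$ and all marked $j>v$.

By counting, this property implies $G_j\le-u+b(u)$ for marked $j>v$, and $G_i\le v+b(v)$ for $i\le u$. Consequently, if $a$ has $S(u_0,u)$, $S(u_1,v)$ and $S(u,v_1)$, and
$$
u_0>b(u_0),\qquad v^2\{u_1-b(u_1)\}>u^2\{v_1+b(v_1)\}_+, \tag{A.7}
$$
then the next iterate has $S(u,v)$. In particular, if $b(u)<0$, then $S(u,u)$ persists forever and the trajectory never becomes positive.

**Step 2: the first iterate.** Define the odd function $H(y)=\sum_i\mathbb E\,\mathrm{sign}(y+\ell_i^2\eta_i)$. For $y>0$, it equals $\mathbb E\#\{i:\ell_i^2|\eta_1|\le y\}$. Since $\mathrm P(|\eta_1|\le1)>1/2$ and $\mathbb E|\eta_1|^{-1/2}<2$,
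$$
\tfrac12\{\min(\sqrt y,m)-1\}\le H(y)\le2\sqrt y+1 .
$$
With probability $1-O(1/m)$, we have $|\zeta|\le2\sqrt L$, $\max_j|\xi_j|\le L$, and
$$
\begin{gathered}
\sup_y\Big|\sum_i\mathrm{sign}(y+a_i^{(0)})-H(y)\Big|\le C\sqrt{mL},\qquad \max_u|b(u)|\le C\sqrt m\,L,\\
|b(u)-b(u')|\le C\sqrt{|u-u'|L}\qquad(u,u'\ge m/300).
\end{gathered}\tag{A.8}
$$
Indeed, given $\zeta$, the $\xi_j$ are independent, each within total variation $|\zeta|/\sqrt m$ of a standard normal variable. The contribution of cell $j$ to $b$ has mean at most $\sqrt m/j+|\zeta|/\sqrt m$ in absolute value. Now (A.8) follows from Hoeffding's inequality, with a union bound over index intervals and over $m$ quantiles in $y$.

Work on this event. For $u\ge m^{0.52}$ and large $m$, the bounds on $H$ give $G_i(a^{(0)})\le3u\sqrt L$ for $i\le u$. For marked $j>u$, they give
$$
G_j(a^{(0)})\le-\tfrac15m^{1/4}\sqrt j\le-\tfrac15jm^{-1/4}.
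$$
Hence $a^{(1)}$ has $S(u,v)$ whenever $u\ge m^{0.52}$ and $v\ge m^{0.09}u$.

**Step 3: contraction.** Let $K_0$ be a large absolute constant. Suppose that $b(u^*)<-4K_0L$ for some integer $u^*\in[m/2,m]$. Let $\mathcal H(d)$ be the statement that $S(u,v)$ holds whenever $|\log(u/u^*)|\le5d$ and $v\ge e^du$. By Step 2, $a^{(1)}$ satisfies $\mathcal H(0.09L)$.

We show that, for $K_0L/m\le d\le0.09L$, the statement $\mathcal H(d)$ implies $\mathcal H(3d/4)$ at the next step. Put $\epsilon=\min(d,1)/100$. Every integer $y$ with $|\log(y/u^*)|\le5d$ satisfies
$$
\max\{1,b(y)\}\le\epsilon y. \tag{A.9}
$$
For $d\ge1$, this follows from $y\ge m^{0.55}/2$ and (A.8). For $d\le1$, we have $y\ge m/300$ and $|y-u^*|\le e^5dm$. Then (A.8) gives $b(y)\le C'\sqrt{dmL}$, and (A.9) follows when $K_0$ is large.

Given $u$ with $|\log(u/u^*)|\le15d/4$, take
$$
v=\lceil e^{3d/4}u\rceil,\quad u_0=\lfloor e^{-d}u\rfloor,\quad u_1=\lfloor e^{-d}v\rfloor,\quad v_1=\lceil e^du\rceil .
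$$
The last three integers lie in the range of (A.9), and $\mathcal H(d)$ supplies the three properties required in Step 1. By (A.9), $u_0>b(u_0)$ and
$$
v^2\{u_1-b(u_1)\}\ge(1-\epsilon)^2e^{5d/4}u^3>\frac{1+\epsilon}{1-\epsilon}\,e^du^3\ge u^2\{v_1+b(v_1)\}_+ .
$$
This proves (A.7). Since $S(u,v)$ remains true when $v$ increases, $\mathcal H(3d/4)$ follows.

Iterating, we reach $\mathcal H(d)$ with $\frac34K_0L/m\le d<K_0L/m$. Now take $u=v=u^*$, $u_0=u_1=\lfloor e^{-d}u^*\rfloor$ and $v_1=\lceil e^du^*\rceil$. These integers lie within $2K_0L$ of $u^*$. Since $b$ is 1-Lipschitz,
$$
u_1-b(u_1)>u^*>v_1+b(v_1).
$$
Thus the next iterate has $S(u^*,u^*)$, and the trajectory never becomes positive.

**Step 4: the random walk.** It remains to bound the probability that no such $u^*$ exists. Given $\zeta$, the sequence $b(m),b(m-1),\dots,b(\lceil m/2\rceil)$ has independent steps $\pm1$ with means at most $\delta=(2+|\zeta|)/\sqrt m$. We may assume that $\delta<1$ and, by coupling, that all the means equal $\delta$.

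Let $B=\lceil4K_0L\rceil+1$. A path that first reaches $-B$ is $\{(1-\delta)/(1+\delta)\}^B$ times as likely under drift $\delta$ as under drift $-\delta$. Under drift $-\delta$, comparison with the simple random walk shows that $-B$ is reached in time with probability at least $1-CB/\sqrt m$. The probability of not reaching it under drift $\delta$ is therefore at most $2B\delta+CB/\sqrt m$. Averaging over $\zeta$ gives $O(L/\sqrt m)$. ∎

## Supplementary Information

### S.1 Proof of Lemma 6

Take $\sigma=1$ without loss of generality. Let $n^{za}$ count the measurements in the cell with value $z$ and label $a$. Under the hypothesis of (i), both clusters have data in the cell and $n^{++}n^{--}>n^{+-}n^{-+}$. This inequality says that the average in cluster $+$ exceeds the average in cluster $-$.

For (ii), both centers vanish outside $\mathcal W$ and take values in $[-1,1]$ on it. A pure subject therefore chooses the larger center in its cell if $Z_i=1$, and the smaller one if $Z_i=-1$. By stickiness, the new labels satisfy the hypothesis of (i). Induction completes the proof. ∎

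### S.2 Proof of Lemma 7

Both centers vanish on cells with $w_j=0$. Call a tuple of $N$ cells *informative* if it contains a cell with $w_j>0$. Call $a$ *tie-free* if its sum over each informative tuple is nonzero. Labels *follow* such an $a$ if every subject with an informative tuple has label $Z_i$ times the sign of that sum.

Let $n_{ij}$ be the number of measurements of subject $i$ in cell $j$. Then $\bar f^{(0)}=O_P(n^{-1/2})$, and on cell $j$,
$$
g^{(0)}=\mu_j\frac m{nN}\sum_iA_i^{(0)}Z_in_{ij}+o_P(n^{-1/2}),\qquad
\mathbb E\,n_{ij}n_{ij'}=\frac Nm\Big(\mathbf 1_{j=j'}+\frac{N-1}m\Big).
$$
Thus $\sqrt{nN/m}\,g^{(0)}$ converges in law to $(\mu_j\xi_j)_j$. The vector $a^{(0)}$ is almost surely tie-free. By (1), with probability tending to one, $A^{(1)}$ follows a vector whose signs over the informative tuples converge jointly in law to those of $a^{(0)}$.

Suppose that labels follow a tie-free $a$. Each informative tuple contributes asymptotically equally to the two clusters, so the fitted centers on cell $j$ are $\pm\mu_j\Gamma_j(a)+o_P(1)$. There are only finitely many sign patterns, and hence this holds uniformly in $a$. If $(w_j\Gamma_j(a))_j$ is tie-free, (1) shows that the next labels follow it. This implication holds for all patterns simultaneously, with probability tending to one.

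When the $\Gamma_j(a)$ with $w_j>0$ have a common strict sign, the next labels are correct on all informative subjects, up to that sign. The next fit is then exactly $\pm\mu$. This proves (i).

In (ii), if $a$ is tie-free, each $m\Gamma_j(a)$ is an odd integer. By genericity, the next iterate is tie-free as well. The algorithm therefore tracks (A.1) at all steps, with probability tending to one. Its centers can equal $\pm\mu$ only if all $\Gamma_j$ have a common sign, which proves (ii).

For $R$ independent initial assignments on the same data, the sums in the central limit theorem above are uncorrelated. Their joint Gaussian limit has independent components. The same is true in Theorem 2(b), which justifies the statement on multiple starts in Section 2. ∎

### S.3 Proof of Lemma 8

(i) After the first step, $a_j=w_j\gamma_j$ with $\gamma_j=m^{-1}\sum_i\omega_{ij}$ for a symmetric array $\omega$ of signs. Put $\gamma'=\Gamma(a)$. Then
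$$
\sum_ja_j\gamma_j'=\frac1{2m}\sum_{i,j}|a_i+a_j|\ge\frac1{2m}\sum_{i,j}(a_i+a_j)\omega_{ij}=\sum_ja_j\gamma_j .
$$
It follows that $\sum_jw_j\gamma_j'^2-\sum_jw_j\gamma_j^2\ge\sum_jw_j(\gamma_j'-\gamma_j)^2$. There are finitely many arrays, so a fixed point is reached. If there are $\nu$ negative cells, every positive cell has $m\Gamma_i\ge m-2\nu$. This proves the second assertion.

(ii) Put $x=m|\Gamma_j|>0$, and let $l$ be the number of cells with $w_iD\le w_jx$. Since $x<D$, we have $l<j$. Each of the $m-\nu-l$ positive cells with index above $l$ satisfies $a_i\ge w_iD/m>|a_j|$. Hence $x\le m-2(m-\nu-l)=2l-D$. In particular $l>D/2$, and
$$
w_l/w_j\le x/D\le2l/D-1\le l^2/D^2 .\qquad∎
$$

### S.4 Proof of Lemma 9

*A limiting recursion.* Let $Q$ be the product of the uniform law on $[0,1]$ and the standard normal law. Define
$$
\gamma_0(t,x)=x,\qquad H_s(y)=\int\mathrm{sign}(y+w\gamma_s)\,dQ,\qquad\gamma_{s+1}(t,x)=H_s\{w(t)\gamma_s(t,x)\}.
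$$
By induction, $\gamma_s$ is continuous and odd in $x$, and for $t,x>0$ it is positive and nondecreasing in $t$. Indeed, these properties make $w\gamma_s$ strictly monotone in $t$ for $x\ne0$. Its law is thus symmetric and has no atoms, and $0$ lies in its support. So $H_s$ is odd and continuous, and $H_s(y)=Q(|w\gamma_s|<y)>0$ for $y>0$. In particular, $R_s=|\gamma_s|$ is uniform on $[0,1]$ for $s\ge1$.

*Convergence of $R_s(t,x)$ to $t$.* For almost every pair of points, once the point with the larger $t$ has the larger $R_s$, this remains so at later steps. The order of a pair therefore changes at most once. Since $R_s(t,x)=Q\{R_s<R_s(t,x)\}$, the functions $R_s$ converge almost everywhere to a uniform variable $R$. For fixed $x$, this limit is nondecreasing in $t$.

For two points where the limit exists, $R>R'$ implies $R_{s+1}>R'_{s+1}$ for large $s$, and hence $wR\ge w'R'$ in the limit. Thus $wR=q(R)$ almost everywhere, with $q$ nondecreasing. Put $\psi(r)=q(r)/r$, so that $w(t)=\psi\{R(t,x)\}$ almost everywhere.

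Suppose that $\psi'<0$ on a set of positive measure. Then $\psi$ is strictly decreasing on some set $E$ of positive measure: take the points whose difference quotients are negative within a common distance, and intersect with a short interval. By Fubini's theorem, there are $x$ and $t<t'$ such that the identity above holds at $(t,x)$ and $(t',x)$, with both values of $R$ in $E$. But $R(t,x)\le R(t',x)$ then gives $w(t)\ge w(t')$, a contradiction.

Hence $\psi'\ge0$ almost everywhere. The singular part of $d\psi$ is nonnegative because $q$ is nondecreasing, so $\psi$ is nondecreasing. Thus $t$ is a nondecreasing function of $R$. Both are uniform, and so $R=t$ almost everywhere.

*Finite $m$.* Choose $s$ so that the closed set $\{|R_{s+1}(t,x)-t|\ge\delta/2\}$ has $Q$-measure less than $\delta$. It is symmetric in $x$. Let $\mathcal R$ be its complement within $\{x\ge0\}$.

Consider any deterministic sequence of vectors $\xi$, with $m\to\infty$, for which the empirical law of $(t_j,\xi_j)$ converges weakly to $Q$. We claim that, for every fixed $r$,
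$$
\max_j|\Gamma_j(a^{(r)})-\gamma_{r+1}(t_j,\xi_j)|\to0 .
$$
Indeed, suppose that $a_j^{(r)}-w(t_j)\gamma_r(t_j,\xi_j)\to0$ uniformly in $j$, as is true for $r=0$. The empirical law of $a^{(r)}$ then converges to a law without atoms. Hence $m^{-1}\sum_i\mathrm{sign}(y+a_i^{(r)})$ converges uniformly in $y$ to the uniformly continuous function $H_r$. This gives the claim for $r$ and the hypothesis for $r+1$.

Along such a sequence, the three conclusions of the lemma hold eventually. The second follows from the claim, and the first and third follow from weak convergence. Consequently, they hold whenever $m$ is large and the empirical law lies in a suitable weak neighborhood of $Q$.

This neighborhood can be defined by finitely many bounded Lipschitz functions. Hoeffding's inequality for the independent $\eta_j$, together with $\mathrm P(|\zeta|>\varepsilon\sqrt m)\le2e^{-\varepsilon^2m/2}$, shows that it is missed with probability at most $e^{-cm}$, both for $\xi$ and for $\eta$. ∎
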